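# The Meeting Number Determines the Minimax Regret of Multi-Agent Reinforcement Learning with a Limited Communication Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected autonomous vehicles can learn faster by sharing experience, but two vehicles can talk only while they are close. The communication graph is then a function of the states of the Markov Decision Process (MDP) being learned. Existing regret bounds take this graph as an input, so they cannot say how much range is needed. We answer this question for $I$ agents acting for $T$ steps in parallel copies of an unknown MDP with $S$ states, $A$ actions and diameter $D$. On every road, for large $T$, the minimax group regret is $\tilde\Theta(\sqrt{\min\{I,\kappa\}DSAIT})$. The *meeting number* $\kappa$ is the largest number of starting places from which no two vehicles can be brought within range. Over all MDPs, the minimax group regret is $\tilde\Theta(\sqrt{\min\{I,D,S,N_d\}DSAIT})$, where $N_d$ is the packing number of the driving area at range $d$. Periodicity, exact or approximate, is the only obstruction: on an aperiodic MDP, range zero already attains the rate of a central controller. One decentralized algorithm, `MA-MEET`, achieves both bounds without knowing $d$ or $\kappa$, and each pair of agents exchanges $O(\log T)$ messages.

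**Index Terms:** Multi-agent model-based reinforcement learning, limited-range communications, minimax regret, rendezvous.

## I. Introduction

A fleet of Connected Autonomous Vehicles (CAVs) collects far more data than any one vehicle. With a central controller, $I$ vehicles can hope for a group regret of order $\sqrt{IT}$, against $I\sqrt T$ in isolation. Radios have a limited range, however, and a longer range costs more overhead. A designer therefore needs to know what each value of the range is worth.

Wen *et al.* [1] raise this question for model-based Reinforcement Learning (RL) in parallel communicating MDPs. In their model, position is part of the state, and vehicles within distance $d$ exchange their latest samples. They state the group regret bound $\tilde O(DS\sqrt{\bar\chi IAT}+I\sqrt{SAT}+DSAI)$, where $\bar\chi$ is the largest clique cover number of the graphs that occur during the run.

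A bound of this form leaves the question open for three reasons. First, $\bar\chi$ is an outcome of the algorithm. Vehicles can drive towards each other, although they pay for the detour and do not know the dynamics. Second, whether a sample is delivered depends on where its owner has gone, and hence on the sample itself. Pooled data are therefore biased (Section V-B). Third, there is no lower bound showing that a short range must cost anything.

In this paper, we treat the graph as something that the agents control, and we determine the resulting minimax regret up to logarithmic factors. The contributions are as follows.

- We introduce the meeting number $\kappa_\theta$ of an MDP and a range, where the scale $\theta$ limits how unlikely the moves used for a rendezvous may be. The algorithm `MA-MEET` satisfies, for all $\theta\ge1$ at once,
$$\mathrm{Regret}_G(T)=\tilde O\Big(\sqrt{\min\{I,\kappa_\theta\}\,DSAIT}+I\theta\,\mathrm{poly}(D,S,A)\Big)$$
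(Theorem 1). No mixing or connectivity assumption is made. In particular, the bound covers nearly periodic MDPs, in which agents drift at random from one group to another.
- We prove a lower bound of the same form on every road and for every range (Theorem 2). It holds even with unlimited messages, instantaneous relaying and shared randomness.
- We deduce that, in the worst case, a limited range multiplies the regret by $\tilde\Theta(\sqrt{\min\{I,D,S,N_d\}})$ (Corollary 2). In contrast, a single state in which a vehicle can wait removes this factor, even at range zero.

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $I,\ T$ | Number of agents; steps per agent |
| $S,\ A,\ D$ | Numbers of states and actions; bound on the diameter |
| $d,\ N_d$ | Communication range; packing number at that range |
| $\kappa_\theta$ | Meeting number at scale $\theta$ |
| $n_k,\ W_k$ | Lengths of the driving and meeting phases of episode $k$ |
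| $J_i$ | Agents met by agent $i$ in an episode, including $i$ |

Section II reviews related works. Section III gives the model and defines the meeting number. Sections IV and V present `MA-MEET` and its regret bound. Section VI proves the lower bound and derives the minimax rates, and Section VII concludes.

## II. Related Works

### A. Regret Bounds of Reinforcement Learning

For one agent, Jaksch *et al.* [2] prove the upper bound $\tilde O(DS\sqrt{AT})$ for `UCRL2` and the lower bound $\Omega(\sqrt{DSAT})$. The gap is closed in [3], with a tractable algorithm in [4] and with much smaller lower-order terms in [5]. For agents that share all observations immediately, Tuynman and Ortner [6] obtain $\tilde O(DS\sqrt{AIT})$.

### B. Multi-Agent Learning over Networks

Lidard *et al.* [7] bound the group regret of episodic Q-learning on a fixed graph by a clique cover number, and [1] carries this idea to proximity graphs. For bandits, the independence number appears in [8], individual regret on fixed graphs is studied in [9], and random link failures in [10]. Q-learning over time-varying networks is analyzed in [11]. None of these analyses lets the learners shape the graph or accounts for its dependence on the samples.

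That mobility can replace radio range is a classical insight in networking [12], and meeting times of random walks on undirected graphs are well studied [13]. Here the dynamics are directed, controlled and unknown, and time spent on meeting counts as regret.

### C. Tools from Earlier Work

Our planner uses a logarithmic barrier. The two conditions it enforces are MDP versions of the low-regret and low-variance constraints of [14], and barriers on occupancy measures appear in [15], [16]. Lemmas 2 and 7 are relatives of the entrywise perturbation bounds of [17], [18]. The last step in the proof of Lemma 7 comes from the proof of the Kreiss matrix theorem in [19], [20]. The good and bad states in our lower bound follow [2] and [21, Ch. 38].

## III. Preliminaries and System Model

### A. Preliminaries

*1) Parallel MDPs.* Each of $I$ agents controls its own copy of an MDP with state set $\mathcal S$, $S\ge2$, and action set $\mathcal A$. We write $z=(s,a)$ for a state-action pair. The kernel $P(\cdot\mid z)$ is unknown. As in [1], the reward $r(z)\in[0,1]$ is known. Given their states and actions, the agents move independently. Initial states are arbitrary, and there are no resets.

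The diameter is at most an integer $D$, so any state can be reached from any other in at most $D$ expected steps. The agents know $D$, $I$ and $T$ and have distinct identifiers. With $\rho^*$ the optimal average reward, the group regret is
$$\mathrm{Regret}_G(T)=\mathbb E\sum_{i=1}^I\sum_{t=1}^T\big(\rho^*-r(z_t^{(i)})\big).$$

For a function $g$ on $\mathcal S$, let $Pg(z)$ and $V_z(g)$ be its mean and variance under $P(\cdot\mid z)$. The optimality equation [22] gives a function $h$ such that
$$\Delta(z):=\rho^*+h(s)-r(z)-Ph(z)\ge0,$$
with equality for some action in every state. Applying $h(s)\ge Ph(z)-1$ along fastest routes shows that we may take $0\le h\le D$. By telescoping, the expected regret of an agent on any fixed time interval is at most
$$\mathbb E\sum\nolimits_t\Delta(z_t)+D. \tag{1}$$

*2) Circulations.* For a nonnegative vector $w$ indexed by pairs, write $|w|=\sum_z w(z)$. For a kernel $K$, call $w$ a *$K$-circulation* if $\sum_a w(s,a)=\sum_z w(z)K(s\mid z)$ for all $s$. A *cut* is a nonempty proper subset $U\subset\mathcal S$, and the flow out of it is
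$$F_K(w,U)=\sum_{s\in U}\sum_a w(s,a)K(U^c\mid s,a).$$
A $K$-circulation satisfies $F_K(w,U)=F_K(w,U^c)$.

For $\epsilon\in(0,1]$, put $\|w\|_\epsilon=\epsilon|w|+\langle w,\Delta\rangle$. Every $P$-circulation satisfies
$$\|w\|_\epsilon\le2|w|,\qquad \sum\nolimits_z w(z)V_z(h)\le4D|w|. \tag{2}$$
Indeed, $\langle w,\Delta\rangle=\rho^*|w|-\langle w,r\rangle\le|w|$. The second sum equals $\sum_z w(z)[h(s)^2-(Ph(z))^2]$, and each bracket is at most $2D(\Delta(z)+1)$.

Consider a closed tour that plays every pair in turn and takes fastest routes in between. Its expected visit counts form a $P$-circulation $u$ such that, for all pairs $z$ and cuts $U$,
$$u(z)\ge1,\qquad F_P(u,U)\ge1,\qquad |u|\le\Gamma:=2DSA. \tag{3}$$

### B. System Model

Every state has a position in a metric space, the driving area. Two states are *in range* if their positions are at distance at most $d\ge0$. In particular, each state is in range of itself. At the beginning of every step, agents whose states are in range may exchange messages. Agents observe nothing else about one another. The packing number $N_d$ is the largest number of points of the area at pairwise distances greater than $d$.

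**Definition 1.** Let $\theta\ge1$. A move $(x,y)\to(x',y')$ between pairs of states is a *$\theta$-step* if $P(x'\mid x,a)P(y'\mid y,b)\ge1/\theta$ for some actions $a,b$. States $x,y$ are *$\theta$-linked* if a possibly empty sequence of $\theta$-steps leads from $(x,y)$ to two states in range. The *meeting number* $\kappa_\theta$ is the largest size of a set of states no two of which are $\theta$-linked.

The number $\kappa_\theta$ is nonincreasing in $\theta$. It equals its limit $\kappa_\infty$ once $\theta\ge p_{\min}^{-2}$, where $p_{\min}$ is the smallest positive transition probability.

Let $p$ be the period of the directed graph of possible transitions. Let $\mathrm{ph}:\mathcal S\to\mathbb Z_p$ be a phase map, which increases by one at every transition. Let $\Phi_d$ be the set of differences $\mathrm{ph}(x)-\mathrm{ph}(y)$ over states $x,y$ in range.

**Lemma 1.**

(a) $\kappa_\theta\le\min\{S,N_d\}$ for every $\theta$.

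(b) For $\theta_0=(4DS)^2$, we have $\kappa_{\theta_0}\le2D+1$. If $P(s\mid s,a)\ge1/(4DS)$ for some pair $(s,a)$, then $\kappa_{\theta_0}=1$.

(c) $\kappa_\infty$ is the largest size of a subset of $\mathbb Z_p$ in which no two distinct elements differ by a member of $\Phi_d$. In particular, $\kappa_\infty=1$ if $p=1$.

(d) Suppose a controller that knows $P$ and sees both agents can bring them from $(x,y)$ into range in expected time at most $\tau$, where $\tau\ge1$. Then $x$ and $y$ are $S^2\tau$-linked.

*Proof.* (a) States in range are linked.

(b) Call a transition heavy if its probability is at least $1/(4DS)$, and fix a state $s$. From any state, a fastest route reaches $s$ within $2D$ steps with probability at least $1/2$. It uses a non-heavy transition during those steps with probability less than $2D\cdot S/(4DS)=1/2$. So every state has a heavy walk to $s$ of length in $\{0,\dots,2D\}$. Among any $2D+2$ states, two have such walks of equal length, and these two are $\theta_0$-linked. If $s$ has a heavy loop, any two walks can be padded to equal length.

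(c) Joint moves preserve the phase difference. Conversely, there is a walk from $x$ to $x'$ of every sufficiently large length congruent to $\mathrm{ph}(x')-\mathrm{ph}(x)$. Hence $x,y$ are linked at some scale exactly when $\mathrm{ph}(x)-\mathrm{ph}(y)\in\Phi_d$. Note also that $0\in\Phi_d$ and that every phase occurs.

(d) Let $\theta=S^2\tau$. If $x,y$ are not $\theta$-linked, the agents must make a move that is not a $\theta$-step. At each step this has probability at most some $c<S^2/\theta$, so the expected time exceeds $\tau$. ∎

## IV. The `MA-MEET` Algorithm

Let $C_0$ and then $C_1$ be sufficiently large absolute constants, and set
$$L=C_0\ln(SAIT),\qquad \Lambda=\lceil C_1^2D^2S^8A^4L^2\rceil,$$
$$n_k=2^k\Lambda,\qquad W_k=\Big\lceil\sqrt{DSAn_k/I}\,\Big\rceil,\qquad \epsilon_k(m)=C_1L\sqrt{\frac{DSA}{mn_k}}+\frac{I\Lambda}{mn_k}.$$

### A. Planning with Learned Dynamics

Given an empirical kernel $\hat P$ and a level $\epsilon$, the routine $\mathrm{Plan}(\hat P,\epsilon)$ solves the concave program
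$$\hat q=\arg\max\Big\{\langle q,r\rangle+\frac{\epsilon}{SA}\sum_z\ln q(z)\ :\ q\text{ is a }\hat P\text{-circulation},\ |q|=1\Big\}. \tag{4}$$
It returns the stationary policy $\pi(a\mid s)\propto\hat q(s,a)$. If $\hat P$ is undefined or (4) has no positive feasible point, it returns the uniform policy.

### B. Driving and Meeting

Every agent keeps two policies. The *driving policy* $\pi^{(i)}$ earns rewards and collects data, and its level $\epsilon^{(i)}$ records its accuracy. The *walking policy* $\omega^{(i)}$ is used to find other agents and never changes after the warm-up.

**Algorithm 1: `MA-MEET`, for agent $i$**

1. *Warm-up.* For each pair $z$ in turn, run `UCRL2` alone for $4D^3\Lambda$ steps, with confidence parameter $e^{-L}$ and with the indicator of $z$ as an artificial reward. Form $\hat P$ from the first $\Lambda$ transitions observed from each pair. Set $\pi^{(i)}=\omega^{(i)}=\mathrm{Plan}(\hat P,1)$ and $\epsilon^{(i)}=1$.
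2. For episodes $k=0,1,\dots$:
   - *Drive.* Follow $\pi^{(i)}$ for $n_k$ steps and record the transition counts.
   - *Meet.* Follow $\omega^{(i)}$ for $W_k$ steps. Exchange counts, driving policies and levels once with every agent that is in range at some step of this phase. Let $J_i$ consist of these agents and $i$.
   - *Update.* Put $\epsilon=\epsilon_k(|J_i|)$. If $\epsilon<\min_{j\in J_i}\epsilon^{(j)}$, form $\hat P$ from the pooled counts of $J_i$ in this driving phase, and set $\pi^{(i)}=\mathrm{Plan}(\hat P,\epsilon)$ and $\epsilon^{(i)}=\epsilon$. Otherwise, copy the driving policy and level of a member of $J_i$ with the smallest level.

The algorithm uses neither $d$ nor the positions, and it never relays samples. There are $O(\log T)$ episodes.

## V. Regret Bound of `MA-MEET`

We may assume that $T$ exceeds the length of the warm-up, since otherwise Theorem 1 is trivial. For the analysis, we let the last episode run to its end. Then $n_k\le2T$, and there are at most $L$ episodes.

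The letter $C$ denotes absolute constants that do not depend on $C_1$. *With high probability* (w.h.p.) means with failure probability at most $(SAIT)^Ce^{-L}$. We take $C_0$ so large that the failure events below have total probability at most $1/(IT)$.

### A. Results for a Single Agent

We begin with two facts on Markov chains.

**Lemma 2.** Let $v>0$ satisfy $0<F_K(v,U)\le(1+\frac1{2S})F_K(v,U^c)$ for all cuts $U$. Then the policy $\pi(a\mid s)\propto v(s,a)$ is irreducible under $K$, and a multiple $v'$ of its stationary state-action distribution satisfies $v\le v'\le2v$.

*Proof.* Every cut has positive outflow, so the chain is irreducible. Its stationary distribution has the form $q(s,a)=c(s)v(s,a)$. Order the states so that $c(s_1)\ge\dots\ge c(s_S)$. For $U=\{s_1,\dots,s_l\}$,
$$c(s_l)F_K(v,U)\le F_K(q,U)=F_K(q,U^c)\le c(s_{l+1})F_K(v,U^c).$$
Hence $c(s_1)/c(s_S)\le(1+\frac1{2S})^S<2$. Take $v'=q/c(s_S)$. ∎

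**Lemma 3.** Let a finite chain $Q$ have a positive stationary distribution $\mu$. Suppose two states are joined by a path of at most $l$ edges, each with flow $\mu(x)Q(x,y)\ge f$ in at least one direction. Then the expected hitting time from either state to the other is at most $l/f$.

*Proof.* In an irreducible chain, the commute time between $x\ne y$ equals $1/(\mu(x)\Pr_x[\text{hit }y\text{ before returning to }x])$ [23, Cor. 2.8]. It is therefore at most $1/(\mu(x)Q(x,y))$. In general, $\mu>0$ makes every state recurrent, and normalizing $\mu$ on a recurrent class only increases it. So the same bound holds for each edge, and we sum along the path. ∎

The next definition asks a policy to be nearly optimal and to explore enough to evaluate all of its competitors.

**Definition 2.** For $\epsilon\in(0,1]$, a stationary policy is *$\epsilon$-good* if it is irreducible under $P$ and its stationary state-action distribution $q>0$ satisfies
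$$\|q\|_\epsilon\le40\epsilon,\qquad \sum_z\frac{w(z)}{q(z)}\le20SA\,\frac{\|w\|_\epsilon}{\epsilon}\quad\text{for all }P\text{-circulations }w. \tag{5}$$

Taking $w=u$ and using (2) and (3) gives
$$q\ge\phi\epsilon u,\qquad\text{where }\phi:=\frac1{40SA\Gamma}=\frac{1}{80DS^2A^2}. \tag{6}$$

**Lemma 4.** If an $\epsilon$-good policy is followed for $n\ge\Lambda/\epsilon$ steps from any state, then w.h.p. every pair $z$ is played between $nq(z)/2$ and $2nq(z)$ times.

*Proof.* By (3) and (6), every cut is crossed by an edge with flow at least $\phi\epsilon/S^2$. These edges connect $\mathcal S$, so Lemma 3 bounds all expected hitting times of states by $S^3/(\phi\epsilon)$.

Fix $z=(s,a)$. The gaps $R$ between plays of $z$ are i.i.d. with mean $1/q(z)\le1/(\phi\epsilon)$. Each gap includes the whole wait from an arrival at $s$ to a play of $z$. Hence, from any pair, the expected time to the next play of $z$ is at most $\tau:=2S^3/(\phi\epsilon)$.

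We have $R^j\le j!\sum_{0\le t_1\le\dots\le t_j}\mathbf 1\{t_j<R\}$. Summing over $t_j,\dots,t_2$ in turn with the Markov property gives $\mathbb ER^j\le j!\,\tau^{j-1}/q(z)$. By Bernstein's inequality, for fixed $l\le2nq(z)$, the sum of $l$ gaps is w.h.p. within $C(\sqrt{n\tau L}+\tau L)$ of $l/q(z)$. By repeated use of Markov's inequality, the first play occurs w.h.p. within $C\tau L$ steps.

Since $n\ge\Lambda/\epsilon$, these two errors and $1/q(z)$ add up to less than $n/4$. The choices $l=\lfloor nq(z)/2\rfloor$ and $l=\lfloor2nq(z)\rfloor$ give the claim. ∎

We now show that (4) returns a good policy even if the data are slightly biased. Let $\mathcal F$ consist of $h$ and the indicators of single states. Put $B_h=D$, and $B_g=1$ for an indicator $g$.

**Lemma 5.** Let $\epsilon\in(0,1]$ and $I',M\ge1$ satisfy $\epsilon\ge C_1L\sqrt{DSA/M}$ and $\epsilon\ge I'\Lambda/M$. Suppose there are numbers $N(z)>0$ such that
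$$|(\hat P-P)g(z)|\le CL\sqrt{\frac{V_z(g)}{N(z)}}+\frac{CI'S^3L^2B_g}{N(z)}\quad\text{for all }z\text{ and }g\in\mathcal F, \tag{7}$$
$$\sum_z\frac{w(z)}{N(z)}\le\frac{40SA\,\|w\|_\epsilon}{M\epsilon}\quad\text{for all }P\text{-circulations }w. \tag{8}$$
Then $\mathrm{Plan}(\hat P,\epsilon)$ is $\epsilon$-good.

*Proof.* Write $\|\cdot\|=\|\cdot\|_\epsilon$ and $e=(\hat P-P)h$. Put $\alpha=1/(10S)$ and $\sigma=\alpha/(1600SA\Gamma)$, and note that $\frac{1+2\alpha}{1-2\alpha}\le1+\frac1{2S}$.

Apply (7) to indicators, use the AM–GM inequality, and sum over a set $U$. This gives
$$|\hat P(U\mid z)-P(U\mid z)|\le\alpha P(U\mid z)+\beta(z),\qquad \beta(z):=CI'S^4L^2/N(z). \tag{9}$$
For every $P$-circulation $w$,
$$\langle w,\beta\rangle\le\sigma\|w\|,\qquad\langle w,|e|\rangle\le\|w\|/8. \tag{10}$$
For the first inequality, (8) gives $\langle w,\beta\rangle\le CS^5AL^2\|w\|/\Lambda$. For the second, Cauchy–Schwarz, (2), (7), (8) and $|w|\le\|w\|/\epsilon$ give
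$$\langle w,|e|\rangle\le\Big(CL\sqrt{\frac{DSA}{M\epsilon^2}}+\frac{CDS^4AL^2}{\Lambda}\Big)\|w\|.$$
Both bounds suffice when $C_1$ is large.

*Step 1: every $\hat P$-circulation $w\ne0$ lies below a $P$-circulation $w'$ with $\|w'\|\le4\|w\|$.* By (9),
$$(1-\alpha)F_P(w,U)\le(1+\alpha)F_P(w,U^c)+\langle w,\beta\rangle.$$
Let $\gamma=\langle w,\beta\rangle/\alpha$ and $v=w+\gamma u$. Since $F_P(u,U)=F_P(u,U^c)\ge1$, we get $(1-\alpha)F_P(v,U)\le(1+\alpha)F_P(v,U^c)$. Lemma 2 gives a $P$-circulation $w'$ with $v\le w'\le2v$. By (10) and $\|u\|\le2\Gamma$,
$$\alpha\gamma\le\langle w',\beta\rangle\le2\sigma\|w\|+4\sigma\Gamma\gamma.$$
As $8\sigma\Gamma\le\alpha$, this yields $\gamma\le\|w\|/(2\Gamma)$, and so $\|w'\|\le4\|w\|$. It follows that every $\hat P$-circulation satisfies
$$\langle w,\beta\rangle\le4\sigma\|w\|,\qquad\langle w,|e|\rangle\le\|w\|/2. \tag{11}$$

*Step 2: every $P$-circulation $w\ne0$ lies below a positive $\hat P$-circulation $w'$ with $\|w'\|\le4\|w\|$.* Let $\gamma=\|w\|/(2\Gamma)$ and $v=w+\gamma u$. Then $v$ is a $P$-circulation with $\|v\|\le2\|w\|$, and (10) gives
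$$\langle v,\beta\rangle\le4\sigma\Gamma\gamma\le\alpha F_P(v,U).$$
By (9), the ratio $F_{\hat P}(v,U)/F_P(v,U)$ lies in $[1-2\alpha,1+2\alpha]$ for every cut. Now apply Lemma 2 with $K=\hat P$.

*Step 3: the optimality condition.* By Step 2, (4) has a positive solution $\hat q$. For a $\hat P$-circulation $w$, the definition of $\Delta$ gives
$$\langle w,r\rangle=(\rho^*+\epsilon)|w|-\ell(w),\qquad \ell(w):=\|w\|-\langle w,e\rangle.$$
By (11), $\frac12\|w\|\le\ell(w)\le\frac32\|w\|$. The first-order condition for (4), tested at $w/|w|$, becomes
$$\frac{\epsilon}{SA}\sum_z\frac{w(z)}{\hat q(z)}+|w|\,\ell(\hat q)\le\ell(w)+\epsilon|w|\le\tfrac52\|w\|. \tag{12}$$
Both terms on the left are nonnegative. The first term and Step 2 give
$$\sum\nolimits_z w(z)/\hat q(z)\le10SA\|w\|/\epsilon\quad\text{for all }P\text{-circulations }w. \tag{13}$$
Let $q^*$ be a stationary distribution of a policy that plays only pairs with $\Delta=0$, so that $\|q^*\|=\epsilon$. Step 2 gives a $\hat P$-circulation $w$ with $|w|\ge1$ and $\|w\|\le4\epsilon$. The second term in (12) then gives $\|\hat q\|\le20\epsilon$.

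*Step 4: return to the true kernel.* By (13) with $w=u$, we have $F_P(\hat q,U)\ge\epsilon/(20SA\Gamma)$. By (11),
$$\langle\hat q,\beta\rangle\le80\sigma\epsilon\le\alpha F_P(\hat q,U).$$
So $F_{\hat P}(\hat q,U)/F_P(\hat q,U)\in[1-2\alpha,1+2\alpha]$, and Lemma 2 applies to $\hat q$ with $K=P$. After normalization, the true stationary distribution $q$ of the returned policy satisfies $\hat q/2\le q\le2\hat q$. Together with Step 3, this proves (5). ∎

### B. Group Regret with Limited-Range Communications

Let $\mathcal G_k$ be the graph that joins two agents if they meet in episode $k$, and let $\nu_k$ be its independence number. The next lemma shows that uncoordinated walks reach the meeting number.

**Lemma 6.** We always have $\nu_k\le\min\{I,S\}$. If all walking policies are $1$-good and $W_k\ge\theta\Lambda$, then w.h.p. $\nu_k\le\kappa_\theta$, whatever the states at the start of the meeting phase.

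*Proof.* Among any $S+1$ agents, two share a state at the start of the phase. This proves the first claim.

Two walking agents form a product chain on $\mathcal S^2$. The product of their stationary distributions is positive and stationary for it. By (6), each walking policy gives every pair stationary probability at least $\phi$, so every $\theta$-step has flow at least $\phi^2/\theta$. A shortest linking sequence has fewer than $S^2$ steps. By Lemma 3, two agents in $\theta$-linked states come into range in expected time at most $S^2\theta/\phi^2$.

Split the phase into blocks of $\lceil2S^2\theta/\phi^2\rceil+1$ steps, and fix $\kappa_\theta+1$ agents. At the start of each block, two of them are in $\theta$-linked states. These two meet during the block with conditional probability at least $1/2$. The linked pair may change from block to block, but there always is one.

Since $W_k\ge\theta\Lambda$, there are at least $\log_2(I^{S+1}e^L)$ blocks. A union bound over the at most $I^{S+1}$ sets of agents completes the proof. ∎

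We next turn to the bias of shared data, which a small example illustrates. Take two states that are out of range of each other, and suppose every transition leads to the first state with probability $2/3$. Every $H$ steps, two agents exchange their last $H$ transitions if they are in range, as in [1]. An exchange has probability $5/9$. Given an exchange, the last transition received ends in the first state with probability $4/5$. The fraction of an agent's stored transitions that end there converges to $\frac23+\frac1{21H}$. Confidence intervals that treat the stored samples as independent draws therefore eventually fail.

In `MA-MEET`, delivery depends on a driving phase only through its final state. This alone is not enough, since a history-dependent policy could encode the sign of its estimation error in that state. The next lemma, proved in the Appendix, shows that a stationary policy cannot do so to any significant extent.

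**Lemma 7.** Let an agent follow any stationary policy from a fixed state $s_0$. Fix a pair $z$ and functions $f,g:\mathcal S\to[0,1]$, and let
$$X_n=\sum_{t=0}^{n-1}\mathbf 1\{z_t=z\}\big(g(s_{t+1})-Pg(z)\big).$$
Then $|\mathbb E[X_nf(s_n)]|\le100S^3$ for every $n\ge1$.

**Lemma 8.** Condition on the history before episode $k$. Suppose that each driving policy $\pi^{(j)}$ is $\epsilon^{(j)}$-good, with $\epsilon^{(j)}\ge\Lambda/n_k$ and stationary distribution $q_j$. Then w.h.p., for every agent $i$, the pooled counts $N(z)$ of $J_i$ satisfy
$$N(z)\ge\frac{n_k}{2}\sum_{j\in J_i}q_j(z), \tag{14}$$
and the pooled empirical kernel satisfies (7) with $I'=I$.

*Proof.* Lemma 4, applied to every agent, gives (14). Fix $i$, $z$ and $g\in\mathcal F$, and write $n=n_k$, $V=V_z(g)$ and $B=B_g$. Let $X_j$ be the sum in Lemma 7 for the driving phase of agent $j$, and put
$$b_j=2\sqrt{Vnq_j(z)L}+BL.$$
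The successive outcomes of $z$ for one agent are i.i.d. Bernstein's inequality, a union bound over the number of plays, and Lemma 4 show that w.h.p. $|X_j|\le b_j$ for all $j$.

No message affects an action within the episode, so the agents' trajectories are independent. Condition on the whole trajectory of agent $i$. For $j\ne i$, define
$$\chi_j=\mathbf 1\{j\in J_i\},\qquad Y_j=\chi_jX_j\mathbf 1\{|X_j|\le b_j\}.$$
The pairs $(\chi_j,Y_j)$ are independent. Given the driving trajectory of $j$, the probability that $\chi_j=1$ is a function of its final state. Lemma 7, applied to $g/B$, therefore yields
$$|\mathbb EY_j|\le100S^3B+nB\Pr[|X_j|>b_j]\le101S^3B.$$

For every real $\lambda$,
$$\mathbb E\exp(\lambda Y_j-2\lambda^2b_j^2\chi_j)\le\exp(|\lambda\,\mathbb EY_j|).$$
If $|\lambda|b_j\le1/2$, this follows from $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Otherwise the exponent on the left is nonpositive.

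Let $\Sigma=\sum_{j\in J_i}b_j^2$. By Markov's inequality, for each fixed $\lambda>0$, w.h.p.
$$\Big|\sum\nolimits_{j\ne i}Y_j\Big|\le101IS^3B+2\lambda\Sigma+L/\lambda.$$
Since $B^2L^2\le\Sigma\le9InB^2L^2$, a union bound over $O(\log(In))$ dyadic values lets us take $\lambda$ within a factor of two of $\sqrt{L/\Sigma}$. Adding $|X_i|\le b_i$ gives
$$\Big|\sum\nolimits_{j\in J_i}X_j\Big|\le101IS^3B+C\sqrt{L\Sigma}.$$
By (14), $\Sigma\le16VN(z)L+2IB^2L^2$. Dividing by $N(z)$ gives (7). ∎

**Theorem 1 (Group Regret with Limited-Range Communications).** For every MDP of diameter at most $D$, every range $d\ge0$, all initial states and every $\theta\ge1$, `MA-MEET` satisfies
$$\mathrm{Regret}_G(T)=O\Big(L\sqrt{\min\{I,\kappa_\theta\}\,DSAIT}+I\theta D^5S^9A^5L^3\Big). \tag{15}$$

*Proof.* We first show that w.h.p. all policies are good.

By [2, Thm. 2], with probability at least $1-\delta$, `UCRL2` has regret at most $34DS\sqrt{At\ln(t/\delta)}$ after $t>1$ steps. The indicator of $z$ has optimal average reward at least $1/(2D)$. Hence, w.h.p., the warm-up plays each pair at least
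$$2D^2\Lambda-34DS\sqrt{8AD^3\Lambda L}\ge\Lambda$$
times. Bernstein's inequality for the first $\Lambda$ outcomes gives (7) with $N(z)=\Lambda$ and $I'=1$. Condition (8) is immediate for $M=\Lambda$ and $\epsilon=1$. By Lemma 5, all walking policies and initial driving policies are $1$-good.

Suppose that episode $k$ starts with $\epsilon^{(j)}$-good policies and levels in $[\Lambda/n_k,1]$. This holds for $k=0$. Consider an agent $i$ that replans, with $m=|J_i|$ and $\epsilon=\epsilon_k(m)<\min_{j\in J_i}\epsilon^{(j)}$. The ratio $\|w\|_\epsilon/\epsilon$ is nonincreasing in $\epsilon$. So (14), convexity of $1/x$ and (5) give
$$\sum_z\frac{w(z)}{N(z)}\le\frac{2}{m^2n_k}\sum_{j\in J_i}\sum_z\frac{w(z)}{q_j(z)}\le\frac{40SA\,\|w\|_\epsilon}{mn_k\,\epsilon}.$$
By Lemma 8, Lemma 5 applies with $M=mn_k$ and $I'=I$. The new policy is $\epsilon$-good, and $\epsilon\ge\Lambda/n_k$. An agent that copies a policy also holds a good one. This completes the induction. In both cases, the new level of agent $i$ is at most $\epsilon_k(|J_i|)$.

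We now add up the regret. The Caro–Wei inequality [24] states that the independence number of a graph is at least $\sum_i1/(1+\deg i)$. Together with Cauchy–Schwarz, it gives
$$\sum\nolimits_i|J_i|^{-1}\le\nu_k,\qquad\sum\nolimits_i|J_i|^{-1/2}\le\sqrt{I\nu_k}.$$
By Lemma 4 and (5), the sum of $\Delta$ over all agents in the driving phase of episode $k+1$ is at most
$$80n_{k+1}\sum_i\epsilon_k(|J_i|)\le160\Big(C_1L\sqrt{\nu_kDSAIn_k}+I\Lambda S\Big). \tag{16}$$

If $W_k\ge\theta\Lambda$, Lemma 6 gives $\nu_k\le\min\{I,\kappa_\theta\}$. Since $n_k$ doubles, the square-root terms of these episodes sum to $O(L\sqrt{\min\{I,\kappa_\theta\}DSAIT})$.

If $W_k<\theta\Lambda$, then $\sqrt{DSAIn_k}\le IW_k<I\theta\Lambda$ and $\nu_k\le S$. The square-root terms of these episodes sum to $O(L\sqrt S\,I\theta\Lambda)$. The remaining terms of (16) sum to $O(I\Lambda SL)$.

The meeting phases cost at most $I\sum_kW_k=O(\sqrt{DSAIT}+IL)$. The warm-up and the first driving phase cost $O(ID^3SA\Lambda)$. The boundary terms in (1) cost at most $IDL$, and the failure events cost $O(D)$. Substituting the value of $\Lambda$ gives (15). ∎

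The number $\nu_k$ is also at most the clique cover number of the proximity graph at the end of the driving phase. Thus (16) yields a bound of the type sought in [1], with leading term $\tilde O(\mathbb E\sqrt{\bar\chi DSAIT})$ for the graphs that `MA-MEET` generates. The gain in Theorem 1 is that $\kappa_\theta$ can equal one even when each of those graphs has many components.

## VI. Lower Bounds and the Value of Range

We now show that the meeting number is the correct parameter for every mobility model.

A *road* $\mathcal R$ consists of a finite set $\mathcal X$ of places with positions, a finite set $\mathcal B$ of maneuvers, and a kernel $P_0$ of finite diameter $D_0$. Its meeting number $\kappa_\theta(\mathcal R)$ is given by Definition 1.

A *task on $\mathcal R$* is an MDP with states $(x,y)\in\mathcal X\times\mathcal Y$ and actions $(b,c)\in\mathcal B\times\mathcal C$. The next place has law $P_0(\cdot\mid x,b)$, and the position of $(x,y)$ is that of $x$. Let $\mathcal M(\mathcal R)$ be the class of tasks with at most $S$ states, at most $A$ actions and diameter at most $D$. We assume that
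$$S\ge\max\{40,3|\mathcal X|\},\qquad A\ge4|\mathcal B|,\qquad D\ge132(D_0+\log_2S). \tag{17}$$

**Theorem 2 (Lower Bound on Every Road).** Assume (17), $T\ge DSA$ and $\theta\ge S^2I^3T^2$. For every algorithm there are a task in $\mathcal M(\mathcal R)$ and initial states such that
$$\mathrm{Regret}_G(T)=\Omega\Big(\sqrt{\min\{I,\kappa_\theta(\mathcal R)\}\,DSAIT}\Big).$$
This holds even if the agents know the road, share randomness, and relay arbitrary messages instantaneously along chains of agents in range.

*Proof.* Put $H=D/33$ and $\ell=\lfloor S/|\mathcal X|\rfloor-2$. Let $\mathcal Y=\mathbb Z_\ell\cup\{+,-\}$ and $|\mathcal C|=\lfloor A/|\mathcal B|\rfloor$. The reward is $1$ at $+$, $0$ at $-$, and $1/2$ otherwise. Given the current state and action, the two coordinates move independently.

At $y\in\mathbb Z_\ell$, three of the choices $c$ lead to $y$, $2y$ and $2y+1$. Every other choice is a *trial*, which leads to $+$ or $-$ with equal probabilities. At $y=\pm$, the coordinate moves to $0$ with probability $1/H$ and otherwise stays. By (17), the number $K$ of trial pairs satisfies $8\le SA/20\le K\le SA$.

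Call this task $M_0$. For a trial pair $z$, obtain $M_z$ by raising the probability of $+$ after $z$ to $\frac12+\varepsilon$, where $\varepsilon\le1/4$.

*Diameter.* From a state with $y\in\mathbb Z_\ell$, any other such state is reached by $\lceil\log_2\ell\rceil$ doubling moves followed by a fastest route on the road. This takes at most $H-1$ expected steps. Leaving $\pm$ takes $H$ expected steps.

To reach $(x,+)$ or $(x,-)$, play a trial and then head for $x$. The sign is correct with probability at least $1/4$. The place is reached within $2D_0$ steps with probability at least $1/2$, and the sign survives that long with probability at least $1/2$. These events are independent, so at most $16$ attempts are needed on average. The diameter is at most $H+16(H+1)\le D$.

*Optimal reward.* In $M_z$, repeatedly go to $z$ and play it. A cycle has expected length at most $2H$ and earns, on average, $\varepsilon H$ more than the baseline of $1/2$ per step. Hence $\rho^*\ge\frac12+\frac\varepsilon2$.

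*Isolated teams.* Let $k=\min\{I,\kappa_\theta(\mathcal R)\}$. Split the agents into $k$ teams of size at most $\lceil I/k\rceil$. Start the teams with $y=0$ at places no two of which are $\theta$-linked.

Two agents of different teams can come into range only after a joint move on the road that is not a $\theta$-step. Under any algorithm, such a move occurs with probability at most $I^2TS^2/\theta\le1/(IT)$. Suppressing all contacts between teams therefore changes the regret by at most $1$. We analyze the algorithm with these contacts suppressed.

*Regret of one team.* Put
$$\varepsilon=\frac1{16}\sqrt{\frac{HK}{\lceil I/k\rceil T}}\le\frac1{16}.$$
Consider a team that takes $n\le\lceil I/k\rceil T$ steps in total. Let $N_z$ be its number of plays of $z$. Let $Y_z\in[0,n]$ be the number of its steps in sojourns at $\pm$ that were started by $z$. The sign of a sojourn is independent of its length. So the team's expected reward in $M_z$ is $n/2+\varepsilon\,\mathbb E_zY_z$, and its regret is at least $\varepsilon(n/2-\mathbb E_zY_z)$.

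Each trial of an agent, except the first, follows a return from $\pm$. Hence $\sum_z\mathbb E_0N_z\le2n/H$. Also, $\sum_zY_z\le n$. By the chain rule, the Kullback–Leibler divergence of the team's history under $M_0$ from that under $M_z$ is at most $4\varepsilon^2\mathbb E_0N_z$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_z\mathbb E_zY_z\le\frac nK+2\varepsilon n\sqrt{\frac{n}{HK}}\le\frac n4.$$
Averaged over $z$, the team's regret is therefore at least $\varepsilon n/4$.

Summing over the teams, some $M_z$ has group regret at least
$$\frac{\varepsilon IT}4-1\ge\frac1{64}\sqrt{kHKIT/2}-1.$$
By (17) and $T\ge DSA$, the first term on the right exceeds $2$. Since $HK\ge DSA/660$, the theorem follows. ∎

In the corollaries, the minimax group regret is the infimum over algorithms of the supremum over MDPs and initial states.

**Corollary 1 (Every Road).** Assume (17), and let $p_0$ be the smallest positive transition probability of $\mathcal R$. For $T\ge I\,\mathrm{poly}(D,S,A,1/p_0,L)$, the minimax group regret over $\mathcal M(\mathcal R)$ is
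$$\tilde\Theta\Big(\sqrt{\min\{I,\kappa_\infty(\mathcal R)\}\,DSAIT}\Big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, consider a road transition of probability $t$. From any task state at its starting place, it lifts to a task transition of probability at least $t/S$. So every task has $\kappa_{S^2\theta}\le\kappa_\theta(\mathcal R)$. Apply Theorem 1 at scale $S^2/p_0^2$. ∎

**Corollary 2 (All MDPs).** Fix a driving area and a range $d$. Let $S\ge40$, $A\ge4$, $D\ge264\log_2S$ and $T\ge I\,\mathrm{poly}(D,S,A,L)$. Over all MDPs with at most $S$ states, at most $A$ actions, diameter at most $D$ and positions in the area, the minimax group regret is
$$\tilde\Theta\Big(\sqrt{\min\{I,D,S,N_d\}\,DSAIT}\Big).$$

*Proof.* For the upper bound, combine Theorem 1 at scale $\theta_0$ with Lemma 1(a) and (b). For the lower bound, choose $p=\min\{N_d,\lfloor S/3\rfloor,\lfloor D/264\rfloor\}$ points at pairwise distances greater than $d$. Let the road be a deterministic cycle through them, with one maneuver. It satisfies (17), and its meeting number is $p$ at every scale. Apply Theorem 2. ∎

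As an illustration, consider a loop of $p$ cells on which every vehicle advances one cell per step, with an integer range $d<p$ measured along the loop. Lemma 1(c) gives $\kappa_\infty=\lfloor p/(d+1)\rfloor$. For a large fleet, the minimax regret therefore decreases like $(d+1)^{-1/2}$ until the range covers a constant fraction of the loop. Now allow vehicles to pause in a single cell. The meeting number drops to one, and range zero attains $\tilde O(\sqrt{DSAIT})$. By Theorem 2 with unlimited range, a central controller cannot improve on this rate.

## VII. Conclusion and Discussion

We have determined, up to logarithmic factors, the minimax group regret of parallel RL when agents can communicate only within range. The governing quantity is the number of groups that the dynamics can keep apart. It depends on the phases of the MDP and on which phase differences the radio can bridge. A sparse or disconnected proximity graph, by itself, costs nothing in the leading term.

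Several questions remain. The polynomial in (15) is large, and we do not claim that its degree or the factor $I\theta$ is optimal. For a fixed road and a finite horizon, the upper and lower bounds evaluate $\kappa_\theta$ at different scales, so the exact time at which rare phase changes become useful is open. The algorithm also uses a known bound on the diameter. Finally, the model is tabular and the vehicles do not interact physically, as in the regret analysis of [1]. Extending the meeting number to continuous states and coupled dynamics is a natural next step.

## Appendix: Proof of Lemma 7

We use Spijker's lemma [20]. It states that if $\Psi$ is a quotient of polynomials of degree at most $m$, with no pole on a given circle, then $\oint|\Psi'(\zeta)|\,|d\zeta|\le2\pi m\max|\Psi|$ on that circle.

Let $z=(s,a)$, let $Q$ be the state kernel of the policy, and let $c_n=\mathbb E[X_nf(s_n)]$. Below, $\mathbb E_s$ refers to the chain started at $s$. For this chain, put
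$$\xi=\mathbf 1\{a_0=a\}\big(g(s_1)-Pg(z)\big),$$
so that $|\xi|\le1$ and $\mathbb E_s\xi=0$. Let $R\ge1$ be the first return time to $s$.

For complex $\zeta$ with $0<|\zeta|<1$, let $G_\zeta=(\mathrm{Id}-\zeta Q)^{-1}$, and set $\zeta^\infty=0$. Define
$$\delta=|1-\mathbb E_s\zeta^R|\ge1-\mathbb E_s|\zeta|^R>0.$$

*Step 1: the generating function.* By the Markov property and $\mathbb E_s\xi=0$,
$$\Psi(\zeta):=\sum_{n\ge1}c_n\zeta^n=G_\zeta(s_0,s)\,\mathbb E_s\Big[\xi\sum_{t\ge0}\zeta^tf(s_t)\Big].$$
The expectation equals $\zeta\,\mathbb E_s[\xi\,G_\zeta f(s_1)]$. By Cramer's rule, $\Psi$ is a quotient of polynomials of degree at most $2S$.

Splitting the sum at time $R$, and using $\mathbb E_s\xi=0$ again, the expectation also equals
$$\mathbb E_s\Big[\xi\sum_{t<R}\zeta^tf(s_t)\Big]+\mathbb E_s[\xi(\zeta^R-1)]\,G_\zeta f(s).$$
The first term has modulus at most $(1-\mathbb E_s|\zeta|^R)/(1-|\zeta|)\le\delta/(1-|\zeta|)$. Moreover, $|G_\zeta f(s)|\le1/(1-|\zeta|)$, and the renewal identity gives $|G_\zeta(s_0,s)|\le1/\delta$. Therefore
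$$|\Psi(\zeta)|\le\frac{1+\mathbb E_s|1-\zeta^R|/\delta}{1-|\zeta|}. \tag{18}$$

*Step 2: there is little cancellation in $\mathbb E_s(1-\zeta^R)$.* We claim that
$$\mathbb E_s|1-\zeta^R|\le(2+6S^2)\delta. \tag{19}$$
Let $\psi(x)=\mathbb E_x\zeta^{\tau_s}$, where $\tau_s\ge0$ is the hitting time of $s$, so that $\psi(s)=1$. The martingale $Z_t=\mathbb E_s[\zeta^R\mid s_1,\dots,s_t]$ equals $\zeta^t\psi(s_t)$ for $1\le t\le R$. The process $1-\mathrm{Re}\,Z_t$ is a nonnegative martingale with mean at most $\delta$.

Let $\Omega$ be the event that $\mathrm{Re}\,Z_t>\cos(1/S)$ for all $t\ge1$. Doob's maximal inequality and $1-\cos(1/S)\ge1/(3S^2)$ give
$$\Pr[\Omega^c]\le3S^2\delta.$$

Write $\eta=\arg\zeta$, and read angles modulo $2\pi$. On $\Omega$, the time $R$ is finite, because $|Z_t|\le|\zeta|^t$ for $t\le R$. Also, $|\arg Z_t|<1/S$. Hence, on $\Omega$:

- every angle $t\eta$ with $0\le t\le R$ lies in one of at most $S$ fixed arcs of length $2/S$, centered at the points $-\arg\psi(x)$;
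- the angle $R\eta$ lies in $(-1/S,1/S)$.

We show that $\mathrm{Im}\,\zeta^R$ cannot take both strict signs on $\Omega$. Otherwise, $R$ takes values $j$ and $l$ on $\Omega$ with $j\eta\in(0,1/S)$ and $l\eta\in(-1/S,0)$. Consider the set of angles
$$E=\{t\eta:0\le t<j+l\}.$$
Replace $t$ by $t+j$ if $t<l$, and by $t-l$ otherwise. This stays in the index range and advances the angle by an amount in $(0,1/S)$. So all gaps between consecutive points of $E$ are shorter than $1/S$.

On the other hand, $E$ is covered by the fixed arcs and their rotations by $\max\{j,l\}\eta$. Extending each of these at most $2S$ arcs forward by $1/S$ then covers the whole circle. Their total length is at most $2S\cdot3/S=6<2\pi$, a contradiction.

It follows that
$$\mathbb E_s|\mathrm{Im}\,\zeta^R|\le|\mathbb E_s\mathrm{Im}\,\zeta^R|+2\Pr[\Omega^c]\le(1+6S^2)\delta.$$
Since $\mathbb E_s|1-\mathrm{Re}\,\zeta^R|=\mathrm{Re}(1-\mathbb E_s\zeta^R)\le\delta$, this proves (19).

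*Step 3: extracting the coefficient.* By (18) and (19), $|\Psi(\zeta)|\le9S^2/(1-|\zeta|)$. On the circle of radius $\varrho=n/(n+1)$, Cauchy's formula for $\Psi'$ and Spijker's lemma give
$$|c_n|\le\frac{\varrho^{-n}}{2\pi n}\oint|\Psi'(\zeta)|\,|d\zeta|\le\frac en\cdot2S\cdot9S^2(n+1)\le100S^3.\qquad∎$$
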